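\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
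\newcommand{\nn}{\llbracket n \rrbracket}

\title[A short proof for Markov chain entropy games]{A short proof of the equilibrium theorem for Markov chain entropy games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the entropy game of Choi and Wolfer, a probabilist draws a Markov generator $L$ from a family $\cB$, and Nature picks a $\pi$-reversible generator $M$ and pays the $f$-divergence $D_f(M\|L)$. We give a short self-contained proof that for finite $\cB$ the game has a mixed strategy Nash equilibrium, in which Nature plays a Chebyshev center that is also a weighted information centroid. The proof minimizes a sum of squares over a box, and uses no duality, separation, minimax or fixed point theorem. It covers the convex hull of a finite family when the payoff is convex in $L$, and it gives uniqueness of Nature's strategy for strictly convex $f$ under a support condition. The original statement omits these two provisos, and we show by example that it is false without them. Neither is needed under Csisz\'ar's convention for zero rates, with Nature confined to generators of finite divergence.
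\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}\label{sec:intro}

This paper concerns a zero-sum game introduced by \citet{CW}. Its data are a convex function $f$, a positive distribution $\pi$ on a finite set, and a family $\cB$ consisting of Markov generators $L_1,\ldots,L_n$ or of their convex combinations. A probabilist draws $L\in\cB$ from a prior of their choice. Nature selects a $\pi$-reversible generator $M$ and pays $D_f(M\|L)$. The main theorem of \citet[Theorem 3.2]{CW} asserts that this game has a value and a mixed strategy Nash equilibrium. It identifies Nature's strategy as both a Chebyshev center and a weighted centroid of the $L_i$, and the value as both a Chebyshev radius and a Bayes risk.

For probability measures, results of this kind are due to \citet{C72}, \citet{H97} and \citet{GZ06}. The abstract principle behind them is the minimax theorem for convex payoffs \citep{BKS50,FGH57}. Choi and Wolfer pass to a constrained convex program, check Slater's condition, and quote strong duality and the optimality conditions from \citet{Beck17}. They construct centroids in a separate theorem, for strictly convex $f$, and they note that the minimax identity also follows from the theorem of \citet{Sion58}. The duality argument is used again, for factorizable chains, by \citet{LC25}.

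Our argument is direct. Let $V$ be the largest Bayes risk of a prior on $L_1,\ldots,L_n$, and let Nature minimize
\begin{equation}\label{eq:idea}
\sum_{i=1}^n\big(D_f(M\|L_i)-V\big)_+^2 .
\end{equation}
If some excess over $V$ remained, the normalized excesses would form a prior, and a small step towards its centroid would decrease the sum. So the minimizer pays at most $V$ against every $L_i$, and the equilibrium is found.

The use of squared excesses is classical. It appears in \citet{BvN50} and in the proof of the minimax theorem by \citet{N59}, recently streamlined by \citet{Calder25}. These last two papers are the closest to ours in method, and Remark \ref{rk:compare} explains what we save. Treating positive excesses as weights is the idea of \citet{B56} and \citet{HM00}, and our final estimate is the nearest point argument of \citet{vNM44}. We claim no new abstract minimax theorem. Our contributions are the following.
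\begin{enumerate}
\item We prove the equilibrium theorem from the definition of convexity and the existence of extrema on compact sets. For finite $\cB$, the existence and the description of the equilibrium need only that $f$ be convex and non-negative with $f(1)=0$. The proof also shows that Nature's optimum is attained, which strong duality alone does not give.
\item We correct two points of the statement. With the convention $0f(a/0)=0$ of \citet{CW}, the convex hull case needs a hypothesis such as convexity of the payoff in $L$, and uniqueness needs a support condition besides strict convexity. The original proof uses both tacitly, and we give counterexamples in their absence. With Csisz\'ar's convention, and Nature confined to generators of finite divergence, our proof needs neither.
\end{enumerate}

Section \ref{sec:prelim} fixes the definitions. Section \ref{sec:main} states the results and gives the examples, and Section \ref{sec:proofs} contains the proofs. The whole proof of the main theorem is in Section \ref{subsec:pfmain}.

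\subsection{Notations}
We write $\nn=\{1,\ldots,n\}$, $\mathbb{R}_+=[0,\infty)$ and $p_+=\max\{p,0\}$. The probability simplex in $\mathbb{R}^n$ is $\cS_n$, with vertices $\be_1,\ldots,\be_n$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Weighted information centroids}

Fix a finite set $\cX$, a positive distribution $\pi$ on $\cX$, and a convex function $f:\mathbb{R}_+\to\mathbb{R}_+$ with $f(1)=0$. Such an $f$ is continuous on $(0,\infty)$ but may jump at $0$. A Markov generator is an $\cX\times\cX$ matrix $L$ with non-negative off-diagonal entries and zero row sums. It is determined by its \emph{fluxes} $\widehat L(x,y):=\pi(x)L(x,y)$, $x\neq y$. The set $\cL(\pi)$ of $\pi$-reversible generators consists of those whose fluxes are symmetric in $x$ and $y$. The $f$-divergence \citep{DM09} is
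\[
D_f(M\|L):=\sum_{x\neq y}d\big(\widehat M(x,y),\widehat L(x,y)\big),\qquad d(a,b):=b\,f(a/b)\quad\text{for } b>0.
\]
We allow either of two conventions at $b=0$.
\begin{itemize}
\item[(Z)] $d(a,0):=0$. This is the convention stated by \citet{CW}.
\item[(C)] $f$ is continuous at $0$, and $d(a,0):=\lim_{b\downarrow0}d(a,b)$. Thus $d(0,0)=0$ and $d(a,0)=\kappa a$ for $a>0$, where $\kappa:=\lim_{t\to\infty}f(t)/t\in[0,\infty]$. This is Csisz\'ar's convention. It is implicit in the formula for total variation in \citet[Section 3.3]{CW}.
\end{itemize}
In both cases $d(\cdot,b)$ is convex and non-negative, and $d(b,b)=0$.

Fix generators $L_1,\ldots,L_n$. Nature's strategy set is
\[
\cA:=\{M\in\cL(\pi);~D_f(M\|L_i)<\infty\text{ for all }i\in\nn\}.
\]
We have $\cA=\cL(\pi)$, except under (C) with $\kappa=\infty$. In that case $\cA$ consists of the $M\in\cL(\pi)$ such that $\widehat M(x,y)=0$ whenever some $\widehat L_i(x,y)=0$.

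\begin{definition}[Centroids and Chebyshev centers]
For $\bw\in\cS_n$, put
\[
R(\bw):=\inf_{M\in\cA}\sum_{i=1}^n w_iD_f(M\|L_i).
\]
A minimizer is called a \emph{$\bw$-centroid}. A \emph{Chebyshev center} is a minimizer of $\max_i D_f(M\|L_i)$ over $M\in\cA$, and the minimum is the \emph{Chebyshev radius}.
\end{definition}

\subsection{Pure strategy and mixed strategy games}

Let $\cB$ be $\{L_i\}_{i=1}^n$ or its convex hull, and let $\cP(\cB)$ be the set of Borel probability measures, or priors, on $\cB$. We identify $\bw\in\cS_n$ with the prior $\sum_iw_i\delta_{L_i}$. The minimax and maximin values of the mixed strategy game are
\[
\overline V:=\inf_{M\in\cA}\sup_{\mu\in\cP(\cB)}\int D_f(M\|L)\,\mu(dL),\qquad
\underline V:=\sup_{\mu\in\cP(\cB)}\inf_{M\in\cA}\int D_f(M\|L)\,\mu(dL).
\]
Clearly $\underline V\leq\overline V$. A \emph{minimax strategy} attains the outer infimum in $\overline V$, and a \emph{maximin strategy} attains the outer supremum in $\underline V$. When $\overline V=\underline V$, two such strategies form a \emph{mixed strategy Nash equilibrium}. The inner infimum in $\underline V$ is the \emph{Bayes risk} of $\mu$, and a generator attaining it is a \emph{Bayes strategy}. In particular, the Bayes risk of $\bw$ is $R(\bw)$, and its Bayes strategies are the $\bw$-centroids.

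Restricting $\mu$ to point masses gives the values $\overline v$ and $\underline v$ of the pure strategy game.

\section{Main results}\label{sec:main}

\subsection{The mixed strategy game}

\begin{theorem}\label{thm:main}
Adopt either (Z) or (C). Let $\cB$ be $\{L_i\}_{i=1}^n$ or its convex hull. In the second case, assume that
\begin{equation}\label{eq:H}
L\mapsto D_f(M\|L)\text{ is convex on }\cB\text{ for every }M\in\cA. \tag{H}
\end{equation}
This is automatic under (C), and it holds under (Z) if the $L_i$ have the same zero entries.

Then $R$ attains its maximum $V$ on $\cS_n$, and there is $M^f\in\cA$ such that the following hold for every maximizer $\bw^f$.
\begin{enumerate}
\item\label{it:nash} (Equilibrium) The pair $(M^f,\bw^f)$ is a mixed strategy Nash equilibrium, and
\[
\overline V=\underline V=V=\sum_{i=1}^n w^f_iD_f(M^f\|L_i).
\]
\item\label{it:cheb} (Chebyshev center and radius) The minimax strategies are exactly the Chebyshev centers, and the Chebyshev radius is $V$. Every Chebyshev center $M$, in particular $M^f$, is a $\bw^f$-centroid and satisfies $D_f(M\|L_l)=V$ whenever $w^f_l>0$.
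\item\label{it:bayes} (Bayes risk) The prior $\bw^f$ is a maximin strategy, $M^f$ is a Bayes strategy for it, and its Bayes risk is $V$.
\item\label{it:unique} (Uniqueness) Let $f$ be strictly convex. Under (Z), assume also that
\begin{equation}\label{eq:S}
\sum_{i=1}^n w^f_i\big(L_i(x,y)+L_i(y,x)\big)>0\quad\text{for all }x\neq y. \tag{S}
\end{equation}
Then $M^f$ is the only $\bw^f$-centroid and the only minimax strategy.
\end{enumerate}
\end{theorem}

\begin{rk}[Relation to the original statement]
Under (Z), this is Theorem 3.2 of \citet{CW} with \eqref{eq:H} and \eqref{eq:S} made explicit. Their proof uses \eqref{eq:H} in Section 4.4, to reduce the convex hull to its vertices. It uses \eqref{eq:S} in Section 4.1, where the sum attached to each pair of states is taken to be non-empty. Examples \ref{ex:hull} and \ref{ex:unique} show that neither can be dropped. Their hypothesis $f'(1)=0$ is not needed for uniqueness. When centroids are not unique, ``the'' centroid in their statement must be read as a suitable one; see Example \ref{ex:choice}.
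\end{rk}

\begin{rk}[Comparison with the argument of Nikaid\^o and Calder]\label{rk:compare}
Once Nature is confined to a box, one could also run the elementary proof of \citet[Theorem 4]{Calder25}. It minimizes a double integral of squared excesses over both strategy sets, which must have non-empty interiors. It then perturbs both players, differentiates under the integral, and concludes by a second double integration and skew-symmetry. In \eqref{eq:idea} the excesses are measured from the maximal Bayes risk. This leaves a sum of $n$ terms in which only Nature moves, and a single centroid supplies the direction of descent. The four operations above are replaced by the inequality \eqref{eq:square}.
\end{rk}

When \eqref{eq:H} fails, the probabilist may have no optimal strategy. The minimax identity still survives for continuous $f$.

\begin{corollary}\label{cor:hull}
Adopt (Z), let $f$ be continuous at $0$, and let $\cB$ be the convex hull of arbitrary generators $L_1,\ldots,L_n$. Then $\overline V=\underline V$, and Nature has a minimax strategy.
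\end{corollary}

\subsubsection{Examples}

In the first three examples, $\cX$ has two points, $\pi$ is uniform, and $Q$ is the generator with both rates equal to $1$. Then $\cL(\pi)=\{mQ;~m\geq0\}$ and $D_f(mQ\|sQ)=d(m,s)$.

\begin{example}[A convex hull with no equilibrium under (Z)]\label{ex:hull}
Take $f(t)=|t-1|$, $L_1=\mathbf 0$ and $L_2=Q$. The hull $\{sQ;~0\leq s\leq1\}$ is the two-state case of the doubly stochastic family in \citet[equation (3.7)]{CW}. The payoff is $|m-s|$ for $s>0$, and $0$ for $s=0$. The game on $\{L_1,L_2\}$ has value $0$, attained at $m=1$. On the hull, Corollary \ref{cor:hull} gives
\[
\underline V=\overline V=\min_{m\geq0}\max\{m,|1-m|\}=\tfrac12 .
\]
A maximin prior would earn at least $1/2$ against $m=1/2$. Since $d(1/2,s)<1/2$ for $0\leq s<1$, it would be the point mass at $Q$. But that prior has Bayes risk $0$. Hence there is no equilibrium.
\end{example}

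\begin{example}[A centroid need not be minimax]\label{ex:choice}
Take $f(t)=|t-1|$ and $\cB=\{Q,3Q\}$. Then $R(\bw)=2\min\{w_1,w_2\}$, so $\bw^f=(1/2,1/2)$. Every $mQ$ with $1\leq m\leq3$ is a $\bw^f$-centroid, but only $2Q$ is minimax.
\end{example}

\begin{example}[The restriction to $\cA$ under (C)]
Take $f(t)=(t-1)^2$, so that $\kappa=\infty$, and $\cB=\{\mathbf 0,Q\}$. Suppose that Nature may use all of $\cL(\pi)$, and that generators of weight zero contribute nothing. The minimax value is $1$, attained at $m=0$. The Bayes risk of $\bw$ is $w_2$ if $w_1>0$, and $0$ if $w_1=0$. Its supremum $1$ is not attained.
\end{example}

\begin{example}[Non-uniqueness under (Z)]\label{ex:unique}
Take $\cX=\{1,2,3\}$, $\pi$ uniform, $f(t)=(t-1)^2$ and $n=1$. Let $L_1$ have unit rates along the path $1\leftrightarrow2\leftrightarrow3$ and zero rates between $1$ and $3$. The uniqueness hypotheses of \citet{CW} hold. Yet $D_f(M\|L_1)$ does not depend on $M(1,3)=M(3,1)$, so there are infinitely many minimax strategies.
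\end{example}

\subsection{Duality and the pure strategy game}

Choi and Wolfer deduce their theorem from a duality result, their Theorem 3.1. Here the order is reversed.

\begin{corollary}\label{cor:pure}
Adopt either convention, let $\cB=\{L_i\}_{i=1}^n$, and let $V$ and $M^f$ be as in Theorem \ref{thm:main}.
\begin{enumerate}
\item The function $R$ is concave, and
\[
\overline v=\min\{r;~M\in\cA,\ D_f(M\|L_i)\leq r\text{ for all }i\}=\max_{\bw\in\cS_n}R(\bw).
\]
A pair $(M,r)$ and a vector $\bw$ are both optimal if and only if $M$ is a $\bw$-centroid and $D_f(M\|L_i)\leq r$ for all $i$, with equality when $w_i>0$.
\item We have $\overline v=\underline v$ if and only if there are a maximizer $\bw^f$ of $R$ and an index $j$ with $w^f_j>0$ such that $M^f$ minimizes $D_f(\cdot\|L_j)$ on $\cA$. In that case $(M^f,L_j)$ is a saddle point.
\end{enumerate}
\end{corollary}

\section{Proofs of the main results}\label{sec:proofs}

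Throughout, $g_i(M):=D_f(M\|L_i)$ and $G(M):=\max_i g_i(M)$.

\subsection{Proof of Theorem \ref{thm:main}}\label{subsec:pfmain}

\emph{Step 1: Nature may stay in a box.}
Choose $0<\delta\leq\Delta$ so that all non-zero fluxes of the $L_i$ lie in $[\delta,\Delta]$. Under (C), replace $\delta$ by $0$. Let $K$ be the set of $M\in\cA$ with all fluxes in $[\delta,\Delta]$. It is compact and convex, and each $g_i$ is convex and continuous on it.

Given $M\in\cA$, move each flux $a$ to the nearest point $a'$ of $[\delta,\Delta]$. This preserves symmetry, and under (C) it preserves zeros, so the result $M'$ lies in $K$. If $b$ is a flux of some $L_i$, then either $d(\cdot,b)\equiv0$ or $b\in[\delta,\Delta]$. In the second case $a'$ lies between $a$ and $b$, so $d(a',b)\leq\max\{d(a,b),d(b,b)\}=d(a,b)$. Hence $g_i(M')\leq g_i(M)$ for every $i$.

It follows that $R(\bw)=\min_{M\in K}\sum_iw_ig_i(M)$, so every $\bw$ has a centroid in $K$. As the $g_i$ are bounded on $K$, the function $R$ is continuous and attains its maximum $V$.

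\medskip
\emph{Step 2: Nature can pay at most $V$.}
Let $M^f$ minimize $\sum_i(g_i(M)-V)_+^2$ over $K$, and put $u_i:=(g_i(M^f)-V)_+$. Suppose that $\bu\neq0$. Let $N\in K$ be a centroid for the weights $\bu/\sum_iu_i$, and put $z_i:=g_i(N)-V$. Since $R\leq V$, we have $\langle\bu,\bz\rangle\leq0$. For $0<t<1$, convexity gives
\[
g_i\big((1-t)M^f+tN\big)-V\leq(1-t)u_i+tz_i .
\]
Now $p\leq q$ implies $(p_+)^2\leq q^2$, so the minimality of $M^f$ yields
\begin{equation}\label{eq:square}
\norm{\bu}^2\leq\norm{(1-t)\bu+t\bz}^2\leq(1-t)^2\norm{\bu}^2+t^2\norm{\bz}^2 .
\end{equation}
Thus $(2-t)\norm{\bu}^2\leq t\norm{\bz}^2$, which is false for small $t$. Hence $\bu=0$, that is, $G(M^f)\leq V$.

\medskip
\emph{Step 3: items \eqref{it:nash}--\eqref{it:bayes}.}
The largest payoff on $\cB$ against $M$ is $G(M)$; for the convex hull this follows from \eqref{eq:H}. So $\overline V=\inf_{\cA}G$, and the minimax strategies are the Chebyshev centers. By Step 2, every $M\in\cA$ satisfies
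\begin{equation}\label{eq:chain}
G(M)\geq\sum_{i=1}^nw^f_ig_i(M)\geq R(\bw^f)=V\geq G(M^f).
\end{equation}
Therefore $M^f$ is a Chebyshev center and $\overline V=V=R(\bw^f)\leq\underline V\leq\overline V$. This proves the minimax identity and shows that $\bw^f$ is maximin. For any Chebyshev center $M$, equality holds throughout \eqref{eq:chain}. The first equality says that $g_l(M)=V$ whenever $w^f_l>0$. The second says that $M$ is a $\bw^f$-centroid, that is, a Bayes strategy for $\bw^f$.

\medskip
\emph{Step 4: item \eqref{it:unique}.}
By item \eqref{it:cheb}, it suffices to show that the $\bw^f$-centroid is unique. The function $\sum_iw_i^fg_i(M)$ is a sum over pairs $\{x,y\}$ of convex functions of the separate variables $a=\widehat M(x,y)$. Consider a pair for which $\cA$ does not force $a=0$. If the sum in \eqref{eq:S} is positive for this pair, its function has a strictly convex summand, and so at most one minimizer. Otherwise we are under (C), and its function is $2\kappa a$. Since $\kappa\geq f(2)>0$, the only minimizer is then $a=0$.

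\medskip
\emph{Step 5: the sufficient conditions for \eqref{eq:H}.}
If $b=(1-t)b_0+tb_1$ with $b_0,b_1>0$, then $a/b$ is the average of $a/b_0$ and $a/b_1$ with weights $(1-t)b_0/b$ and $tb_1/b$. Hence $d(a,\cdot)$ is convex on $(0,\infty)$. Under (C), convexity extends to $\mathbb{R}_+$ by taking limits. Under (Z), if the $L_i$ have the same zero entries, each flux is either always zero or always positive on $\cB$. In both cases \eqref{eq:H} follows. \qed

\subsection{Proof of Corollary \ref{cor:hull}}

Let $\Delta$ bound the fluxes of the $L_i$, and hence of all members of $\cB$. For $L\in\cB$, let $C_L$ be the set of $M\in\cL(\pi)$ with fluxes at most $\Delta$ and $D_f(M\|L)\leq\underline V$. It is compact because $f$ is continuous. The game on any finite $F\subseteq\cB$ has value at most $\underline V$. By Theorem \ref{thm:main} and the truncation of Step 1, the sets $C_L$ with $L\in F$ therefore have a common point. By compactness, some $M$ lies in every $C_L$. This $M$ pays at most $\underline V$ against every prior, so $\overline V=\underline V$ and $M$ is minimax. \qed

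\subsection{Proof of Corollary \ref{cor:pure}}

As an infimum of linear functions, $R$ is concave. The displayed identity and the necessity of the optimality conditions follow from item \eqref{it:cheb} of Theorem \ref{thm:main}. Conversely, those conditions give $R(\bw)=r\geq G(M)\geq V\geq R(\bw)$, so $(M,r)$ and $\bw$ are optimal.

Next, $\overline v=V$ and $\underline v=\max_jR(\be_j)$. If these agree, some $\be_j$ maximizes $R$, and $M^f$ is an $\be_j$-centroid, that is, a minimizer of $g_j$. Conversely, if $w^f_j>0$ and $M^f$ minimizes $g_j$, then $R(\be_j)=g_j(M^f)=V$. In that case $g_i(M^f)\leq g_j(M^f)\leq g_j(M)$ for all $i\in\nn$ and $M\in\cA$, so $(M^f,L_j)$ is a saddle point. \qed

\end{document}
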